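# A short proof that monotonicity of multiplicative updates passes from NMF to weighted nonnegative tensor factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fix a separable divergence, a splitting of its derivative into nonnegative parts, and an update exponent. Ozerov, Duong and Chevallier proved that the resulting multiplicative update (MU) rules are monotone for nonnegative matrix factorization (NMF) of all sizes if and only if they are monotone for all weighted nonnegative tensor factorizations (WNTF). We give a shorter proof. With one extra column, an unweighted NMF step reproduces the weighted update of a nonzero factor exactly, even for irrational weights. The theorem then follows from the nonnegativity of the divergence, without any continuity argument.

## 1. Introduction

Nonnegative matrix factorization (NMF) [1] and nonnegative tensor factorization (NTF) [2] describe a data array by sums of products of nonnegative latent factors. In their weighted versions, WNMF and WNTF, each data entry carries a nonnegative weight. This weight may express the reliability of the entry [3] or mark it as missing [4].

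These models are often fitted by multiplicative update (MU) rules. A basic question is whether the rules are *monotone*, i.e., never increase the fitting criterion. For NMF, monotonicity is known for the Euclidean (EU) distance and the Kullback-Leibler (KL) divergence [1] and, with suitable exponents, for wider families [5, 6]. The weighted EU and KL cases are treated in [7]. Zhu [8] deduces the weighted EU case from the unweighted one by rescaling rows, but rescaling cannot produce weights for a scale-invariant divergence such as that of Itakura and Saito. Recent results for tensors use majorization-minimization, either for β-divergences [9] or for losses satisfying a decomposability condition [10].

The theorem of Ozerov, Duong and Chevallier [11, Theorem 1] requires no such structure. It states that, for any separable divergence, NMF monotonicity is equivalent to monotonicity of the corresponding WNTF rules. Their proof is the only one we know in this generality. It splits a factor into slices and unfolds each slice into a WNMF problem. It then encodes integer weights as repeated rows in an auxiliary three-factor model, which a second unfolding reduces to NMF. Finally, it reaches rational weights by scaling, and real weights by continuity of the updates and of the criterion.

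We prove the same theorem by writing down one explicit NMF problem. Two ingredients are borrowed. Treating a tensor model as a linear model in one factor is the viewpoint of [12], also used in [10, 11], and representing integer weights by repeated rows comes from [11]. The ingredient that we believe to be new is a *fractional row*. It carries the non-integer part of a weight, so that the update never has to be approximated.

Section 2 recalls the models and the rules, section 3 gives the proof, and section 4 concludes.

## 2. NMF and weighted NTF

### 2.1. NMF

Throughout, we fix an exponent $\eta>0$, a scalar divergence $d(x|y)\in[0,\infty]$, and a splitting of its derivative in $y$,

$$d'(x|y)=d'_+(x|y)-d'_-(x|y),\qquad d'_\pm(x|y)\ge 0. \tag{1}$$

Given $\mathbf V\in\mathbb R_+^{L\times N}$, $\mathbf W\in\mathbb R_+^{L\times R}$ and $\mathbf H\in\mathbb R_+^{R\times N}$, put $\hat{\mathbf V}=\mathbf{WH}$. The NMF criterion is

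$$C_{\rm NMF}=\sum_{l,n}d(v_{ln}|\hat v_{ln}), \tag{2}$$

and the MU rule for $\mathbf H$ is

$$h_{kn}\leftarrow h_{kn}\left(\frac{\sum_l w_{lk}\,d'_-(v_{ln}|\hat v_{ln})}{\sum_l w_{lk}\,d'_+(v_{ln}|\hat v_{ln})}\right)^{\eta}. \tag{3}$$

The rule for $\mathbf W$ is obtained by transposition.

### 2.2. Weighted NTF

We use the general model of [4, 11]. Let $i$ be a tuple of indices, each with a finite range, and let $i_0,i_1,\dots,i_T$ be prescribed sub-tuples of $i$. The data $v_{i_0}$, the weights $b_{i_0}$ and the factors $\mathbf Z^\alpha=[z^\alpha_{i_\alpha}]$, $\alpha=1,\dots,T$, are all nonnegative. Writing $f$ for a value of $i_0$, the model and the criterion are

$$\hat v_f=\sum_{i:\,i_0=f}\ \prod_{\alpha=1}^T z^\alpha_{i_\alpha}, \tag{4}$$

$$C_{\rm WNTF}=\sum_f b_f\,d(v_f|\hat v_f). \tag{5}$$

Writing $k$ for a value of $i_\alpha$, the MU rule for $\mathbf Z^\alpha$ is

$$z^\alpha_k\leftarrow z^\alpha_k\left(\frac{G_k^-}{G_k^+}\right)^{\eta},\qquad G_k^\pm=\sum_{i:\,i_\alpha=k}b_{i_0}\,d'_\pm(v_{i_0}|\hat v_{i_0})\prod_{\gamma\ne\alpha}z^\gamma_{i_\gamma}. \tag{6}$$

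Entries of weight zero take no part in (5) or (6). From now on, $f$ therefore ranges over the entries with $b_f>0$.

A *step* applies the rule to one factor while the others stay fixed. It is *defined* if the values of $d'_\pm$ that it uses are finite and its denominators are positive. *NMF monotonicity* means that no defined step increases (2), for nonnegative matrices of any size, zero entries being allowed. *WNTF monotonicity* means that no defined step increases (5), for any model (4) and any nonnegative data, weights and factors.

## 3. New proof of the equivalence between NMF and WNTF monotonicity

We first write the model and the rule in terms of the factor being updated.

**Lemma 1.** *Fix all factors except $\mathbf Z^\alpha$, and list the entries of $\mathbf Z^\alpha$ in a column $\mathbf z\in\mathbb R_+^K$. There are nonnegative row vectors $\mathbf a_f=[a_{fk}]_k$, independent of $\mathbf z$, such that*

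$$\hat v_f=\mathbf a_f\mathbf z,\qquad G_k^\pm=\sum_f b_f\,a_{fk}\,d'_\pm(v_f|\hat v_f). \tag{7}$$

*Proof:* Put $a_{fk}=\sum_{i:\,i_0=f,\ i_\alpha=k}\prod_{\gamma\neq\alpha}z^\gamma_{i_\gamma}$, an empty sum being zero. Group the terms of (4) by the value of $i_\alpha$, and those of $G_k^\pm$ by the value of $i_0$. □

It remains to remove the weights. To imitate a weight of $2.3$, we use two copies of $\mathbf a_f$ and one copy of $0.3\,\mathbf a_f$. An extra column restores the model value of this last row to $\hat v_f$.

**Theorem 1** (NMF monotonicity ⇔ WNTF monotonicity [11])**.** *For the same divergence $d$, splitting (1) and exponent $\eta$, NMF monotonicity holds if and only if WNTF monotonicity holds.*

*Proof:* NMF is the case $T=2$, $i=(l,n,k)$, $i_0=(l,n)$, $i_1=(l,k)$, $i_2=(k,n)$ of WNTF, with unit weights. This gives one implication.

Conversely, assume NMF monotonicity, and consider a defined WNTF step $\mathbf z\mapsto\tilde{\mathbf z}$ in the notation of lemma 1. We may suppose $\mathbf z\ne\mathbf 0$, since otherwise the step changes nothing. For a large integer $m$, write

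$$m\,b_f=n_f+\theta_f,\qquad n_f=\lfloor m\,b_f\rfloor\ge1,\quad 0\le\theta_f<1 .$$

Form an unweighted NMF problem in which $\mathbf H$ is the single column $(z_1,\dots,z_K,1)^{\mathsf T}$. For each $f$, it has $n_f+1$ data entries equal to $v_f$, and the corresponding rows of $\mathbf W$ are

$$(\mathbf a_f,\ 0)\ \text{ taken } n_f \text{ times},\qquad \big(\theta_f\,\mathbf a_f,\ (1-\theta_f)\,\hat v_f\big)\ \text{ taken once}. \tag{8}$$

Each of these rows, multiplied by $\mathbf H$, gives $\hat v_f$. For $k\le K$, their $k$-th entries add up to $m\,b_f\,a_{fk}$. By (7), the numerator and denominator in (3) are therefore $mG_k^-$ and $mG_k^+$.

For $k=K+1$, the denominator is $\sum_f(1-\theta_f)\,\hat v_f\,d'_+(v_f|\hat v_f)$. It is positive, because each $\theta_f<1$ and $\sum_f b_f\,\hat v_f\,d'_+(v_f|\hat v_f)=\sum_k z_kG_k^+>0$.

Hence the NMF step is defined, and it changes the first $K$ entries of $\mathbf H$ into exactly $\tilde{\mathbf z}$. After the step, each row $(\mathbf a_f,0)$ contributes $d(v_f|\mathbf a_f\tilde{\mathbf z})$ to the criterion, and the remaining rows contribute nonnegative amounts. Thus

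$$\sum_f n_f\,d(v_f|\mathbf a_f\tilde{\mathbf z})\ \le\ C_{\rm NMF}^{\rm after}\ \le\ C_{\rm NMF}^{\rm before}\ =\ \sum_f (n_f+1)\,d(v_f|\mathbf a_f\mathbf z). \tag{9}$$

The values of $d$ in the two sums, finite or not, do not depend on $m$. Divide by $m$ and let $m\to\infty$. Since $n_f/m\to b_f>0$, we obtain

$$\sum_f b_f\,d(v_f|\mathbf a_f\tilde{\mathbf z})\le\sum_f b_f\,d(v_f|\mathbf a_f\mathbf z),$$

so the step does not increase (5). □

Compared with [11], this proof needs no decomposition into slices, no auxiliary tensor model and no second unfolding. It does not distinguish integer, rational and real weights. It also uses no continuity of the update or of the divergence, so zero model values, where $d$ may be infinite, need no separate analysis. The only limit is $\lfloor mb_f\rfloor/m\to b_f$, an instance of the familiar device of amplifying an inequality until a fixed error becomes negligible.

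The proof also applies if a step is taken to update one scalar parameter at a time, in both NMF and WNTF. To reproduce the update of $z_k$, apply (3) only to the $k$-th entry of $\mathbf H$ in the same problem (8).

## 4. Conclusion

Every defined WNTF step on a nonzero factor is reproduced exactly inside a one-column unweighted NMF step, and the theorem of [11] follows by comparing the two criteria. The argument uses only the nonnegativity of $d$, $d'_+$ and $d'_-$, together with the form (7). NMF monotonicity therefore passes to any weighted model that is linear, with nonnegative coefficients, in the block being updated, provided that its MU rule is formed from the sums in (7). Nonseparable divergences, and rules that do not come from an entrywise splitting (1), remain outside the theorem, as they do in [11].
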